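\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bB}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\mathsf{Regret}}

\title{Minimax Regret for Feature-based Contracts in a Creator Economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that pays creators for content and shows it to users must learn a contract and a recommendation policy together. For feature-based contracts of intrinsic dimension $d$, Zhu, Karimireddy, Jiao and Jordan proved regret $\tO(T^{(d+1)/(d+2)})$ under smoothness assumptions, and stated that this is tight for their linear family. We show that under the same assumptions the minimax exponent is $1-1/\max\{d,\min\{d,m\}+2\}$, where $m$ is the dimension of the content. For the linear family it is $1-1/\max\{d,2\}$, which corrects the tightness claim.

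We then remove the smoothness of the creators. Suppose that they best respond with arbitrary costs, and that the contract family allows the platform to share its revenue. The exponent $1-1/\max\{d,2\}$ is still attainable for every convex family of dimension $d$ with linear rewards, although the utility may be discontinuous. Moreover, every Lipschitz family can be learned with regret $\tO(T^{2m/(2m+1)})$, even if its intrinsic dimension is infinite. Each exponent comes with a matching lower bound.
\end{abstract}

\section{Introduction}

In a \emph{creator economy}, a platform buys content from independent creators and earns revenue by showing it to users. The platform has two instruments. A contract determines what the creators produce, and a recommendation policy determines who sees each item. Neither the behavior of the creators nor the tastes of the users are known at the start.

\citet{creator} modeled this as an online learning problem. Their algorithm covers the contract family by a finite set and estimates the rewards separately under each contract in the cover. The resulting regret is that of a noisy Lipschitz bandit whose dimension is the dimension of the contract family.

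The two unknowns of the model are, however, observed in different ways. Ratings are noisy, but they depend on the contract only through the content. The content is a deterministic function of the contract, and the platform sees it exactly. When creators maximize their own utility, each item also tells the platform something about the items they chose not to produce. We use these facts to find the optimal regret exponents.

\subsection{Main Results}

We study feature-based contracts, which pay according to the content produced, for two kinds of creators.
\begin{itemize}
\item \textbf{Smooth creators.} The content is a Lipschitz function of the contract. This is the setting of the main theorem of \citet{creator}.
\item \textbf{Best-responding creators.} The content maximizes payment minus an arbitrary unknown cost, and may jump as the contract changes. Here we require that every contract can be mixed with the one that hands over all revenue. We also require either full recommendation or personalized contracts.
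\end{itemize}

\begin{theorem}[Informal]
Let $d$ be the dimension of the contract family and $m$ that of the content. The minimax regret over $T$ rounds is $\widetilde\Theta(T^{1-1/q})$, with $q$ as follows.
\begin{center}\upshape\small
\begin{tabular}{lllcc}
\hline
Creators & Contract family & Rewards & Earlier bound & Optimal $q$\\
\hline
smooth & dimension $d$ & Lipschitz & $d+2$ & $\max\{d,\min\{d,m\}+2\}$\\
smooth & dimension $d$ & linear & $d+2$ & $\max\{d,2\}$\\
best-responding & convex, dimension $d$ & linear & $2d+1$ & $\max\{d,2\}$\\
best-responding & Lipschitz, any $d\le\infty$ & Lipschitz & none & $2m+1$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The earlier bounds on $q$ are Theorems 3 and 4 of \citet{creator}. The value $2d+1$ is for linear contracts with full recommendation. Three consequences follow.
\begin{itemize}
\item The exponent $(d+1)/(d+2)$ is suboptimal whenever $m<d$ or the rewards are linear. For the linear family with $d=2$, the regret drops from $T^{3/4}$ to $\sqrt T$.
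\item For the linear family, discontinuous best responses are no harder to learn than smooth responses, up to logarithmic factors.
\item With best-responding creators, the dimension of the content caps the exponent, however rich the contract family is.
\end{itemize}
The first two rows combine standard bandit tools. The main technical work is in the last two.

\subsection{Related Work}

\paragraph{Contract theory.}
Online contract design goes back to \citet{ho} and \citet{sample}. The closest recent work is \citet{ai}. For a principal with known rewards and $d+1$ \emph{random} outcomes, they prove that the minimax regret is $\widetilde\Theta(T^{(d+1)/(d+2)})$ without smoothness. Their algorithm uses the parametrization of monotone maps due to \citet{minty}, and the last step of our Lemma~\ref{lem:pack} uses the same change of variables. Their lower bound relies on outcome noise, which is absent from the creator model. We also use the known device of moving a contract toward the principal's reward to make incentives robust \citep{complexity,sample}.

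\paragraph{Learning from revealed preferences.}
\citet{watch} and \citet{ji} maximize profit from exactly observed best responses. Their profit guarantees use homogeneous or separable valuations, whereas our costs are arbitrary. Recovering an agent's utility by integrating its choices is the envelope theorem \citep{envelope}. Our contribution there is to share the cost of many such integrals, by a stopping rule in the style of the region growing of \citet{awerbuch}.

\paragraph{Continuum-armed bandits and feedback graphs.}
Noiseless Lipschitz bandits have regret of order $T^{1-1/d}$; see \citet{ksu} and the analysis of the Piyavskii--Shubert method by \citet{ozaki}. Algorithm~\ref{alg:smooth} applies that method to optimistic reward estimates. In Algorithm~\ref{alg:finite}, uniform sampling and its analysis by Tur\'an's theorem follow the treatment of hidden feedback graphs by \citet{cohen}. The new ingredient is a bound on the independence number of the graph that revealed preference induces.

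\section{Problem Formulation}

\subsection{Notation}
Let $[K]=\{1,\dots,K\}$ and $\bB^m=\{c\in[0,1]^m:\|c\|_2\le1\}$. Constants in $O$ and $\Omega$ may depend on the numbers of creators and users, the dimensions, and the Lipschitz, covering and norm constants. They do not depend on $T$ or on the unknown instance. A tilde hides powers of $\log T$, and we assume that $T$ exceeds a sufficiently large constant.

\subsection{Single-round interaction}
The model is that of \citet{creator}, with $K$ creators and $M$ users.
\begin{itemize}
\item \emph{Content and contract.} Content lies in $\cC\subseteq\bB^m$. A contract is a function $g:\cC\to[0,1]$ from a known family $\cG$. When offered $g$, creator $k$ produces $c_k(g)$ and is paid $g(c_k(g))$. The map $c_k$ is deterministic and unknown.
\item \emph{Recommendation.} A matrix $\pi\in\{0,1\}^{M\times K}$ with row sums $S$ says which items each user sees.
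\item \emph{Reward.} Showing $c$ to user $j$ gives a rating in $[0,1]$ with conditional mean $r_j(c)$. The unknown profile $r=(r_j)_j$ belongs to a known class $\cR$.
\end{itemize}
Rewards are \emph{Lipschitz} if all functions appearing in $\cR$ are $L_1$-Lipschitz. They are \emph{linear} if all have the form $w_j^\top\psi(c)$, where $\psi:\cC\to\mathbb R^n$ is known, $\|\psi\|_2\le1$ and $\|w_j\|_2\le B$. The \emph{linear family} has $\cC=\bB^d$, contracts $\theta^\top c$ and rewards $w_j^\top c$, with $\theta,w_j\in\bB^d$.

The \emph{revenue function} of creator $k$ is $v_k^{r,\pi}=\sum_j\pi_{jk}r_j$. If creator $k$ is offered $g_k$, the platform's utility is
\[
u(\mathbf g,\pi)=\sum_{k=1}^K\big(v_k^{r,\pi}-g_k\big)\big(c_k(g_k)\big).
\]
By default the contract is \emph{common}, so that $g_1=\dots=g_K$. Contracts are \emph{personalized} if every $\mathbf g\in\cG^K$ is allowed. We write $u^\star$ for the supremum of $u$ over the allowed pairs.

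\subsection{Multi-round interaction}
In round $t$ the platform posts contracts, observes the items $c_{t,k}$, chooses $\pi_t$, and observes the ratings of the recommended items. If $u_t$ is the utility of its choice, then
\[
\Reg(T)=\E\sum_{t=1}^T(u^\star-u_t).
\]
All our algorithms handle ratings through the following standard lemma, proved in Appendix~\ref{app:conf}.

\begin{lemma}\label{lem:conf}
For linear or Lipschitz rewards there are sets $\cR\supseteq\cR_1\supseteq\cR_2\supseteq\cdots$, with $\cR_t$ determined before round $t$, such that under any policy the event $E=\{r\in\cR_t\text{ for all }t\le T\}$ has probability at least $1-1/T$, and the widths
\[
\omega_t=\sum_{j,k}\pi_{t,jk}\sup_{r',r''\in\cR_t}|r'_j(c_{t,k})-r''_j(c_{t,k})|
\]
satisfy the following. For linear rewards, $\sum_t\omega_t=\tO(\sqrt T)$. For Lipschitz rewards, $\sum_t\omega_t=\tO(T^{(\nu+1)/(\nu+2)})$, provided the range of each $c_k$ has $\epsilon$-covers of size $O(\epsilon^{-\nu})$ for a known $\nu$.
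\end{lemma}

One can always take $\nu=m$. An empty set has width zero, and an algorithm that must choose from an empty set acts arbitrarily.

\section{Joint Design with Smooth Creators}\label{sec:smooth}

We first keep the assumptions of \citet{creator}. The contract is common and $S$ is arbitrary.

\begin{assumption}[Smoothness]\label{as:smooth}
Rewards are $L_1$-Lipschitz, contracts are $L_2$-Lipschitz, and $\|c_k(g)-c_k(g')\|_2\le L_3\|g-g'\|_\infty$ for all $k,g,g'$.
\end{assumption}

\begin{assumption}[Intrinsic dimension]\label{as:dim}
For $\epsilon\in(0,1]$, the family $\cG$ has an $\epsilon$-cover in $\|\cdot\|_\infty$ of size at most $(A/\epsilon)^d$.
\end{assumption}

Their intrinsic dimension $d(\cG)$ satisfies Assumption~\ref{as:dim} with $A=11$.

\begin{algo}[Optimistic envelope]\label{alg:smooth}
Let $L=MSL_1L_3+K(1+L_2L_3)$. Play arbitrarily in round 1. In each round $t\ge2$:
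\begin{enumerate}
\item Let $U_t(g,\pi)$ be the utility with $r_j(c)$ replaced by $\sup_{r'\in\cR_t}r'_j(c)$. It can be evaluated at every contract already posted.
\item Play a pair $(g_t,\pi_t)$ that maximizes, to within $1/T$, the index
\[
I_t(g,\pi)=\min_{s<t}\big\{U_t(g_s,\pi)+L\|g-g_s\|_\infty\big\}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{as:smooth} and~\ref{as:dim}, Algorithm~\ref{alg:smooth} has regret $\tO(T^{1-1/q})$, where
\begin{enumerate}
\item[(a)] $q=\max\{d,\min\{d,m\}+2\}$ in general;
\item[(b)] $q=\max\{d,2\}$ if the rewards are also linear.
\end{enumerate}
For all integers $d,m\ge1$ and suitable constants in the assumptions, every algorithm has worst-case regret $\Omega(T^{1-1/q})$ in case (a). The same holds in case (b) for the linear family, even with one user and one creator who is both smooth and best-responding.
\end{theorem}

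Appendix~\ref{app:smooth} contains the proof.

\begin{remark}
Remark 3 of \citet{creator} argues that $T^{(d+1)/(d+2)}$ is tight for the linear family, by comparison with a continuum-armed bandit. Part (b) shows that it is not. The bandit lower bound needs a nonparametric function that is observed with noise. In the linear family the only nonparametric object is $c_k$, and it is observed exactly. By part (a), their exponent is optimal in the worst case when $m\ge d$ and the rewards are merely Lipschitz.
\end{remark}

\begin{remark}
The proof also applies to return-based contracts, which pay a share $\lambda\in[0,1]$ of the revenue. If each $c_k$ is Lipschitz in $\lambda$, then so is the corresponding $U_t$, and the argument runs with $d=1$. For rewards that are linear in the content, it gives regret $\tO(\sqrt T)$ in place of $T^{2/3}$.
\end{remark}

\section{Joint Design without Smoothness}\label{sec:best}

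We now drop Assumptions~\ref{as:smooth} and~\ref{as:dim} and use the behavioral model of contract theory.

\begin{assumption}[Best response]\label{as:best}
Creator $k$ has an unknown cost $l_k:\cC\to[0,\infty)$, and $c_k(g)$ maximizes $g-l_k$. The choice among maximizers is fixed but arbitrary.
\end{assumption}

\begin{assumption}[Revenue sharing]\label{as:share}
For all $g\in\cG$, $r'\in\cR$, $\pi$, $k$ and $\lambda\in[0,1]$, we have $(1-\lambda)g+\lambda v_k^{r',\pi}\in\cG$.
\end{assumption}

\begin{assumption}[Instruments]\label{as:inst}
Either $S=K$ and the contract is common, or $S$ is arbitrary and contracts are personalized.
\end{assumption}

Assumption~\ref{as:share} holds for every convex family that contains the revenue functions. It bounds the revenue per item by 1, which is a choice of monetary unit. The first case of Assumption~\ref{as:inst} is the setting of Section 4 of \citet{creator}. The second covers partial recommendation, which they left open. Proposition~\ref{prop:nec} shows that neither assumption can simply be deleted.

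Let $\phi_k(g)=\max_c\{g(c)-l_k(c)\}$ be the creator's surplus. Comparing the two optimal choices gives, for all $g,g'\in\cG$,
\begin{equation}\label{eq:mono}
(g'-g)(c_k(g))\le\phi_k(g')-\phi_k(g)\le(g'-g)(c_k(g')).
\end{equation}

\subsection{Finite-dimensional contracts}

Suppose that $\cG$ lies in an affine space of functions of dimension $d$. This covers the linear family. It also covers every convex family satisfying Assumption~\ref{as:dim}, because such a family cannot contain a simplex of dimension greater than $d$.

Set $q=\max\{d,2\}$, $\alpha=T^{-1/q}$ and $J=\lceil\log_2T\rceil$. Choose $\alpha^2$-covers of minimum size inside $\cG$, $\cR$ and $\cC$, for the respective distances
\[
\|g-g'\|_\infty,\qquad\sum_j\|r_j-r'_j\|_\infty,\qquad\sup_{g,g'\in\cG}|(g-g')(c)-(g-g')(c')|.
\]
A \emph{hypothesis} is a tuple $h=(\mathbf g,\pi,\tilde r,\tilde c_1,\dots,\tilde c_K)$ in which $(\mathbf g,\pi)$ is allowed and $g_k,\tilde r,\tilde c_k$ come from the covers. It represents the guess that the rewards are $\tilde r$ and that $g_k$ elicits $\tilde c_k$. Its margins and claimed value are
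\[
e_k=v_k^{\tilde r,\pi}-g_k,\qquad V(h)=\sum_ke_k(\tilde c_k).
\]
Let $\cH$ be the set of hypotheses. The response of creator $k$ to a posted contract $p$ \emph{refutes} $h$ if
\begin{equation}\label{eq:refute}
(p-g_k)(c_k(p))<(p-g_k)(\tilde c_k)-\alpha^2.
\end{equation}
A hypothesis is \emph{alive} in round $t$ if no earlier response refutes it and $\tilde r$ is within $\alpha^2$ of a member of $\cR_t$. It is \emph{eligible} for a target $\tau$ if it is alive and $V(h)\ge\tau-7K\alpha$.

\begin{algo}[Sampling unrefuted hypotheses]\label{alg:finite}
To \emph{play target $\tau$} for one round, draw $h_t$ uniformly from the eligible hypotheses. Independently draw a level $i_t\in[J]$ with $\Pr(i_t=i)=2^{i-1}/(2^J-1)$. Offer $g_k+i_t\alpha e_k$ to each creator $k$, and use the recommendation of $h_t$. Let $Y_t$ be the realized ratings minus payments.

Set $\sigma=MK\sqrt{2T\log(2T^3)}$ and $[a,b]=[-K,K]$. Proceed as follows until round $T$.
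\begin{enumerate}
\item Run $P=\lceil\log_{3/2}T\rceil$ phases. In each, let $\gamma=(b-a)/3$ and play target $\tau=a+2\gamma$ until one of the following occurs.
\begin{itemize}
\item No hypothesis is eligible. Set $b\leftarrow b-\gamma$ and end the phase.
\item The sum of $Y_t-a-\gamma$ over the phase exceeds $\sigma$. Set $a\leftarrow a+\gamma$ and end the phase.
\end{itemize}
\item In a final phase, play target $\tau=a$.
\end{enumerate}
\end{algo}

The posted contracts are allowed by Assumptions~\ref{as:share} and~\ref{as:inst}, since $(J+1)\alpha\le1$ for large $T$.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:best}--\ref{as:inst} hold. If $\cG$ lies in an affine space of dimension $d$ and the rewards are linear, then Algorithm~\ref{alg:finite} satisfies
\[
\Reg(T)=\tO\big(T^{1-1/\max\{d,2\}}\big).
\]
For the linear family, no algorithm improves this by more than logarithmic factors.
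\end{theorem}

Appendix~\ref{app:finite} contains the proof.

\begin{remark}
Finding an $\alpha$-optimal contract can take $\alpha^{-d}$ rounds. If each of them lost a constant, the regret would be $T^{d/(d+1)}$. Such losses do occur, since a contract next to the optimum may be very poor. The proof shows that large losses are rare: after a shift by one level, only $\tO((\alpha\Delta)^{-d/2})$ rounds in expectation use a hypothesis that overstates a margin by more than $\Delta$. The count is made for each creator separately, so personalization does not raise the dimension to $Kd$.
\end{remark}

\subsection{Arbitrary Lipschitz contracts}

For large families we learn the creator's surplus directly. The cost of doing so depends only on the content space.

\begin{lemma}\label{lem:surplus}
Let Assumptions~\ref{as:best} and~\ref{as:share} hold, let all contracts be $L_2$-Lipschitz, and let $1/\eta\ge2$ be an integer. For each $k$, a deterministic procedure uses $O(\eta^{-m}\log^2(1/\eta))$ rounds and returns $\hat\phi_k:\cG\to\mathbb R$ such that, for some number $C_k$,
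\[
\sup_{g\in\cG}|\hat\phi_k(g)-\phi_k(g)-C_k|=O(\eta\log(1/\eta)).
\]
\end{lemma}

\begin{algo}[Learning the surplus]\label{alg:lip}
Set $\alpha=1/\lceil T^{1/(2m+1)}\rceil$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:surplus} with $\eta=\alpha^2$ to each creator in turn, using common contracts and any recommendation.
\item In each remaining round, choose an allowed $(\mathbf g,\pi)$ and $\tilde r\in\cR_t$ that maximize, to within $\alpha$,
\[
I(\mathbf g,\pi,\tilde r)=\frac1\alpha\sum_k\big(\hat\phi_k(p_k)-\hat\phi_k(g_k)\big),\qquad p_k=(1-\alpha)g_k+\alpha v_k^{\tilde r,\pi}.
\]
Offer $p_k$ to creator $k$ and recommend according to $\pi$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:lip}
Let Assumptions~\ref{as:best}--\ref{as:inst} hold, with $L_1$-Lipschitz rewards and $L_2$-Lipschitz contracts. Then Algorithm~\ref{alg:lip} satisfies
\[
\Reg(T)=\tO\big(T^{2m/(2m+1)}\big),
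\]
with constants depending only on $K,M,m,L_1,L_2$. Conversely, for every $m$ and every large $T$ there are $\cC$, $\cG$ and $\cR$ satisfying these conditions, with $K=M=1$ and Lipschitz constants depending only on $m$, on which every algorithm has worst-case regret $\Omega(T^{2m/(2m+1)})$.
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:lip}. The upper bound applies, for example, to the family of \emph{all} $L_2$-Lipschitz contracts on $\bB^m$ whenever it contains the revenue functions. That family has infinite intrinsic dimension, so bounds in terms of $d(\cG)$ say nothing about it.

\begin{proposition}\label{prop:nec}
For the linear family with known rewards and best-responding creators, the minimax regret can be $\Omega(T)$ in each of two cases:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:inst} holds but Assumption~\ref{as:share} does not;
\item[(b)] Assumption~\ref{as:share} holds, but the contract is common and $S<K$.
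\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:nec}. Part (a) shows that Theorem 4 of \citet{creator} also needs a condition such as Assumption~\ref{as:share}. Its proof moves $\theta$ toward $\sum_jw_j$, and this move has to stay inside the family.

\section{Discussions and Conclusion}

We have determined the regret exponent for feature-based contracts, both with smooth and with best-responding creators. Several questions remain.
\begin{itemize}
\item Our guarantees are statistical. Algorithm~\ref{alg:finite} enumerates a number of hypotheses exponential in $K$, $M$ and $d$, and the other two algorithms optimize over $\cG$. We have not optimized the logarithms or the dependence on $K$ and $M$.
\item The hard family in Theorem~\ref{thm:lip} is not convex. We do not know the exact exponent for convex Lipschitz families of infinite dimension.
\item We rely on deterministic content throughout. With random content, the lower bound of \citet{ai} shows that the rate of Theorem~\ref{thm:finite} cannot hold in general. It would be useful to quantify the transition at small noise.
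\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

We treat each pair $(j,k)$ separately, using only the ratings that user $j$ gave to creator $k$. The set $\cR_t$ consists of the members of $\cR$ that satisfy all constraints imposed so far.

\paragraph{Linear rewards.}
Let $\Sigma_t=I+\sum_{s<t}\pi_{s,jk}\psi(c_{s,k})\psi(c_{s,k})^\top$, and let $\hat w_t$ be the corresponding ridge estimate. By Theorem 2 of \citet{oful}, with probability at least $1-\delta$, for all $t\le T$,
\[
\|\hat w_t-w_j\|_{\Sigma_t}\le\beta:=B+\sqrt{2\log(1/\delta)+n\log(1+T)}.
\]
Impose this constraint with $\delta=1/(MKT)$. The width at $c$ is then at most $2\beta\|\psi(c)\|_{\Sigma_t^{-1}}$. Their Lemma 11 gives $\sum_t\pi_{t,jk}\|\psi(c_{t,k})\|^2_{\Sigma_t^{-1}}\le2n\log(1+T)$. The Cauchy--Schwarz inequality finishes this case.

\paragraph{Lipschitz rewards.}
Partition $\cC$ by a grid of cubes of diameter $\epsilon=T^{-1/(\nu+2)}$. When a cube has received $s\ge1$ ratings with average $\bar R$, require $|r'_j-\bar R|\le L_1\epsilon+\sqrt{\Lambda/s}$ on that cube. The number of possible constraints is polynomial in $T$. By Azuma's inequality and a union bound, some $\Lambda=O(\log T)$ makes them all valid for $r$ with probability at least $1-1/T$. Each creator visits $O(\epsilon^{-\nu})$ cubes. Hence the widths sum to $O(\epsilon T+\epsilon^{-\nu}+\sqrt{\Lambda T\epsilon^{-\nu}})$, as claimed. \qed

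\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\paragraph{Upper bound.}
Work on $E$. A supremum of $L_1$-Lipschitz functions is $L_1$-Lipschitz, so $U_t(\cdot,\pi)$ is $L$-Lipschitz. Thus $u\le U_t\le I_t$. For $t\ge2$ let $\rho_t=\min_{s<t}\|g_t-g_s\|_\infty$. Then
\[
u^\star-\frac1T\le I_t(g_t,\pi_t)\le U_t(g_t,\pi_t)+2L\rho_t\le u_t+\omega_t+2L\rho_t.
\]
The contracts posted in rounds with $\rho_t>x$ are pairwise more than $x$ apart, so there are at most $(2A/x)^d$ of them. Therefore
\[
\sum_t\rho_t\le\int_0^1\min\{T,(2A/x)^d\}\,dx=O(T^{1-1/d}+\log T).
\]
The range of $c_k$ lies in $\bB^m$ and is a Lipschitz image of $\cG$. So Lemma~\ref{lem:conf} applies with $\nu=\min\{d,m\}$, and both upper bounds follow. The complement of $E$ contributes $O(1)$.

\paragraph{A search argument.}
Suppose that the rewards are known and noiseless. Consider a baseline instance and $2T$ alternatives, which differ from the baseline on pairwise disjoint sets of contracts. Suppose that the optimal utility of each alternative exceeds that of the baseline by at least $\gamma$.

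Fix the randomness of an algorithm and run it on the baseline. It meets at most $T$ of the sets. On every other alternative it makes the same choices and loses at least $\gamma$ per round. Averaging shows that some alternative has regret at least $\gamma T/2$.

\paragraph{Lower bound for (a).}
Take $K=M=1$, $\cC=\bB^m$ and $\kappa=1/(2\sqrt m)$. Let $\beta_1,\dots,\beta_d$ be Lipschitz tent functions of height 1 whose supports are disjoint from each other and from $[0,\kappa]^m$. Put $g_\theta=\sum_i\theta_i\beta_i$ for $\theta\in[0,1]^d$. Then $\|g_\theta-g_{\theta'}\|_\infty=\|\theta-\theta'\|_\infty$, and content in $[0,\kappa]^m$ is never paid.

Let $\nu=\min\{d,m\}$ and $c(g_\theta)=\kappa(\theta_1,\dots,\theta_\nu,0,\dots,0)$. With an unknown Lipschitz reward, the problem is a noisy Lipschitz bandit on $[0,1]^\nu$. Its minimax regret is $\Omega(T^{(\nu+1)/(\nu+2)})$ \citep[Theorem 1]{bsy}.

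Next let the reward be the first coordinate of the content. Use the baseline $c\equiv0$ and the alternatives $c(g_\theta)=(\kappa(\epsilon-\|\theta-z\|_\infty)_+,0,\dots,0)$. For $\epsilon$ a small constant times $T^{-1/d}$, there are $2T$ centers $z$ with disjoint supports. The search argument gives $\Omega(T^{1-1/d})$. The larger of the two bounds is the claimed one.

\paragraph{Lower bound for (b).}
As in the lower bounds of \citet{sample} and \citet{ai}, we perturb an instance with constant utility. Let $\kappa=1/(2\sqrt d)$ and $w=\kappa\mathbf 1$, and define
\[
\chi(x)=\frac{\kappa^2}{4(\kappa-\min\{x,\kappa/2\})},\qquad\Phi(\theta)=\sum_{i=1}^d\int_0^{\theta_i}\chi(x)\,dx.
\]
The baseline response is $\nabla\Phi(\theta)\in[\kappa/4,\kappa/2]^d$. Its utility $\sum_i(\kappa-\theta_i)\chi(\theta_i)$ is at most $d\kappa^2/4$, with equality on the cube $Q=(0,\kappa/2)^d$. The function $\Phi$ is convex, and $\nabla^2\Phi\succeq I/4$ on $Q$.

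Fix a smooth $\beta$ with compact support in $(-1,1)^d$, $\|\nabla^2\beta\|\le1/4$ and $\nabla\beta(0)=\mu\mathbf 1$ for some $\mu>0$. For $\epsilon$ a small constant times $T^{-1/d}$, choose $2T$ disjoint cubes $z+(-\epsilon,\epsilon)^d$ in $Q$. Put
\[
\Phi_z(\theta)=\Phi(\theta)+\epsilon^2\beta\big((\theta-z)/\epsilon\big).
\]
Each $\Phi_z$ is convex. Its gradient is $2$-Lipschitz and lies in $\bB^d$. Since $\|\theta-\theta'\|_2\le\sqrt d\,\|g_\theta-g_{\theta'}\|_\infty$, the response $\nabla\Phi_z$ satisfies Assumption~\ref{as:smooth}.

It is also a best response for the cost $l_z(c)=\max_{\theta\in\bB^d}\{\theta^\top c-\Phi_z(\theta)\}\ge0$. Indeed, $\theta^\top c-l_z(c)\le\Phi_z(\theta)$ for every $c$, and convexity gives equality at $c=\nabla\Phi_z(\theta)$. At $\theta=z$ the utility exceeds the baseline optimum by at least $\epsilon\mu d\kappa/2$. The search argument gives $\Omega(T^{1-1/d})$.

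For $d=1$, use the baseline creator and Bernoulli ratings with $w_\pm=\kappa\pm\delta$. The two utilities satisfy $u_+(\theta)+u_-(\theta)\le\kappa^2/2$ for all $\theta$, while $u_+(\kappa/2)+u_-(0)=\kappa^2/2+\delta\kappa/4$. So on every transcript the two nonnegative regrets sum to at least $T\delta\kappa/4$. Each round contributes $O(\delta^2)$ to the KL divergence. For $\delta$ a small constant times $T^{-1/2}$, Pinsker's inequality bounds the total variation distance by $1/2$. One of the two instances therefore has regret $\Omega(\sqrt T)$. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

The instances used for Theorem~\ref{thm:smooth}(b) satisfy Assumptions~\ref{as:best}--\ref{as:inst}, which gives the lower bound.

For the upper bound, write each contract as $g_0+\theta^\top\varphi$ with $\theta\in\mathbb R^d$. Since $\cG$ is bounded in a finite-dimensional space, we can arrange that $\|\theta\|_2\le B_0$ and $\|\varphi(c)\|_2\le B_0$ for a constant $B_0$. The three covers then have size polynomial in $T$, so $\log|\cH|=O(\log T)$. Every margin $e_k$ is a difference of two contracts, and hence $\|e_k\|_\infty\le1$.

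\begin{lemma}\label{lem:alive}
On $E$, some hypothesis with $V(h)\ge u^\star-7K\alpha$ is alive in every round.
\end{lemma}
\begin{proof}
Take $(\mathbf g^*,\pi)$ with utility at least $u^\star-\alpha$, and let $e_k^*=v_k^{r,\pi}-g_k^*$. Choose cover points $g_k$, $\tilde r$ and $\tilde c_k$ within $\alpha^2$ of $g_k^*+\alpha e_k^*$, $r$ and $c_k(g_k)$, respectively. If the contract is common, choose all $g_k$ equal. By \eqref{eq:mono} and the choice of $\tilde c_k$, inequality \eqref{eq:refute} never holds. So this hypothesis stays alive on $E$.

Applying \eqref{eq:mono} to $g_k^*$ and $g_k$ and dividing by $\alpha$ gives $e_k^*(c_k(g_k))\ge e_k^*(c_k(g_k^*))-2\alpha$. We also have $\|e_k-e_k^*\|_\infty\le\alpha+2\alpha^2$ and $e_k(\tilde c_k)\ge e_k(c_k(g_k))-\alpha^2$. Thus $e_k(\tilde c_k)\ge e_k^*(c_k(g_k^*))-6\alpha$. Sum over $k$.
\end{proof}

For $i\le J+1$, define the overstatement of $h$ at level $i$ by
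\[
\Delta_{k,i}(h)=\big[e_k(\tilde c_k)-e_k\big(c_k(g_k+i\alpha e_k)\big)\big]_+\in[0,2].
\]
This number is unknown to the platform, but it is not random. Fix $k$, $i\in[J]$ and $\Delta\in[2\alpha,2]$, and let
\[
\cH_{k,i,\Delta}=\{h\in\cH:\Delta_{k,i+1}(h)>\Delta\}.
\]
Write $h'\to h$ if the response of creator $k$ to $h'$, played at level $i$, refutes $h$. Note that the class is defined at level $i+1$ and the arrows at level $i$.

\begin{lemma}\label{lem:pack}
Every $h\in\cH_{k,i,\Delta}$ satisfies $h\to h$. A subset of $\cH_{k,i,\Delta}$ with no arrow between distinct members has size at most
\[
N(\Delta)=\big(1+5B_0/\sqrt{\alpha\Delta}\big)^d.
\]
\end{lemma}
\begin{proof}
Identify contracts and their differences with their parameter vectors. For $h$ in the class, write
\[
e=e_k,\quad p=g_k+i\alpha e,\quad x=\varphi(c_k(p)),\quad x^+=\varphi(c_k(p+\alpha e)),\quad y=\varphi(\tilde c_k).
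\]
Then $\langle e,y-x^+\rangle>\Delta$. Use primes for a second member $h'$, and suppose that $h'\not\to h$. The negation of \eqref{eq:refute}, and \eqref{eq:mono} for the contracts $p+\alpha e$ and $p'$, give
\[
\langle p'-p+i\alpha e,\;x'-y\rangle\ge-\alpha^2,\qquad\langle p'-p-\alpha e,\;x'-x^+\rangle\ge0.
\]
Divide the first inequality by $i$ and add the second. The terms $\langle e,x'\rangle$ cancel, leaving
\begin{equation}\label{eq:key}
\big\langle p'-p,\;(1+\tfrac1i)x'-\tfrac1iy-x^+\big\rangle\ge\alpha\langle e,y-x^+\rangle-\alpha^2>\frac{\alpha\Delta}2.
\end{equation}
This is impossible when $h'=h$, which proves the first claim.

If neither arrow is present, add \eqref{eq:key} to the same inequality with the roles exchanged. With $z=(1+\frac1i)x+\frac1iy+x^+$, the result is $\langle p'-p,z'-z\rangle>\alpha\Delta$. Consequently
\[
\|(p'+z')-(p+z)\|_2^2\ge4\langle p'-p,z'-z\rangle>4\alpha\Delta.
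\]
The points $p+z$ have norm at most $5B_0$, and the balls of radius $\sqrt{\alpha\Delta}$ around them are disjoint. Comparing volumes proves the second claim.
\end{proof}

In the next lemma the sum is over the rounds in which a hypothesis is drawn.

\begin{lemma}\label{lem:sum}
For each $k$, $\E\sum_t\Delta_{k,i_t}(h_t)=\tO(T^{1-1/q})$.
\end{lemma}
\begin{proof}
Fix a phase and a pair $(i,\Delta)$. Let $n_t$ be the number of eligible members of $\cH_{k,i,\Delta}$ in round $t$. It does not increase during the phase. Call $t$ a \emph{hit} if $i_t=i$ and $h_t\in\cH_{k,i,\Delta}$. Given the past and a hit, $h_t$ is uniform on these $n_t$ hypotheses.

By Tur\'an's theorem, a graph with $n$ vertices and independence number at most $N$ has at least $n^2/(2N)-n/2$ edges. By Lemma~\ref{lem:pack}, there are thus at least $n_t^2/(2N(\Delta))$ arrows among the eligible members, counting loops. So a hit refutes, in expectation, at least a fraction $1/(2N(\Delta))$ of them.

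Removing a fraction $f$ of the members lowers the potential $\sum_{s=1}^{n_t}1/s$ by at least $f$. The potential starts at no more than $1+\log|\cH|$ and stays nonnegative. The expected number of hits in the phase is therefore at most $2N(\Delta)(1+\log|\cH|)$.

Sum over phases and levels, and integrate over $\Delta$. Since $N(\Delta)=O((\alpha\Delta)^{-q/2})$ and $q\ge2$,
\[
\E\sum_t\Delta_{k,i_t+1}(h_t)\le2\alpha T+2(P+1)J(1+\log|\cH|)\int_{2\alpha}^2N(\Delta)\,d\Delta=\tO(\alpha T+\alpha^{1-q}).
\]
Both terms equal $T^{1-1/q}$. It remains to shift the level. The level is independent of $h_t$, level 1 has probability at most $2/T$, and level $i+1\le J$ is twice as likely as level $i$. Hence, conditionally on the past and on $h_t$,
\[
\E\,\Delta_{k,i_t}(h_t)\le4/T+2\,\E\,\Delta_{k,i_t+1}(h_t).\qedhere
\]
\end{proof}

\paragraph{Shortfall from the target.}
Let $\tau_t$ be the target in round $t$. For the posted contract $p_k=g_k+i_t\alpha e_k$,
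\[
v_k^{r,\pi}-p_k=(1-i_t\alpha)e_k+\big(v_k^{r,\pi}-v_k^{\tilde r,\pi}\big).
\]
On $E$, the last terms, evaluated at the items $c_{t,k}$, have total absolute value at most $\omega_t+K\alpha^2$. Since $h_t$ is eligible, it follows that
\begin{equation}\label{eq:short}
\tau_t-u_t\le Z_t:=\sum_k\Delta_{k,i_t}(h_t)+K(J+8)\alpha+\omega_t.
\end{equation}
Put $Z_t=0$ if no hypothesis is drawn. Lemmas~\ref{lem:conf} and~\ref{lem:sum} give $\E\sum_tZ_t=\tO(T^{1-1/q})$.

\paragraph{Regret.}
We have $|Y_t-u_t|\le MK$. By Azuma's inequality and a union bound, with probability at least $1-1/T$, the sum of $Y_t-u_t$ over every interval of rounds has absolute value at most $\sigma$. Work on this event and on $E$. The complement contributes $O(K)$ to the regret.

The relation $a\le u^\star\le b$ holds initially and is preserved. If no hypothesis is eligible, Lemma~\ref{lem:alive} gives $u^\star<\tau=b-\gamma$. If the profit test succeeds, some round has $u_t>a+\gamma$, so $u^\star>a+\gamma$.

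Consider a phase other than the final one, and let it have $n$ rounds. The profit test did not succeed before its last round. So, summing over the phase, $\sum(u_t-a-\gamma)\le2\sigma+2K$. Since $\tau=a+2\gamma$, inequality \eqref{eq:short} gives
\[
n\gamma=\sum(\tau-u_t)+\sum(u_t-a-\gamma)\le\sum Z_t+2\sigma+2K.
\]
As $u^\star\le\tau+\gamma$, the regret of the phase is at most $2\sum Z_t+2\sigma+2K$.

In the final phase $\tau=a\le u^\star$, so an eligible hypothesis always exists. Also $b-a\le2K/T$, so the regret of this phase is at most $\sum Z_t+2K$. Altogether
\[
\Reg(T)\le2\,\E\sum_tZ_t+P(2\sigma+2K)+O(K)=\tO(T^{1-1/q}).\qquad\square
\]

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

\subsection{Proof of Lemma~\ref{lem:surplus}}

We omit the index $k$. Partition $\cC$ into $N=O(\eta^{-m})$ cells, on each of which every contract varies by at most $\eta/2$. For a cell $Q$, fix a point $c_Q\in Q$ and put $l(Q)=\inf_Ql$. Optimality of the response gives
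\begin{equation}\label{eq:cell}
l(Q)\le l(c(g))\le l(Q)+\eta/2\qquad\text{whenever }c(g)\in Q.
\end{equation}
Let $g_0$ be a revenue function of any fixed member of $\cR$. By Assumption~\ref{as:share}, $\cG$ contains the segment from $g_0$ to each of its members. Post $g_0$, and let $Q_0$ be the cell of the response. Subtract a constant from $l$ so that $l(Q_0)=0$. This accounts for $C_k$.

Let $D$ be the least integer with $3^D>1/\eta$. Each cell carries a label in $\{0,\dots,D+1\}$. A cell with label $\ell\le D$ is called \emph{priced}, and it stores an estimate satisfying
\begin{equation}\label{eq:label}
|\hat l(Q)-l(Q)|\le4\ell\eta.
\end{equation}
At the start $Q_0$ has label 0 and estimate 0, and every other cell has label $D+1$.

\paragraph{Measuring cost differences.}
Suppose that the response to $g$ lies in an unpriced cell. For $\lambda\in\{0,\eta,\dots,1\}$ let
\[
g_\lambda=g_0+\lambda(g-g_0),\qquad f(\lambda)=(g-g_0)(c(g_\lambda))\in[-1,1].
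\]
Posting $g_\lambda$ reveals $f(\lambda)$. By \eqref{eq:mono},
\begin{equation}\label{eq:riemann}
\eta f(\lambda-\eta)\le\phi(g_\lambda)-\phi(g_{\lambda-\eta})\le\eta f(\lambda),
\end{equation}
so $f$ is nondecreasing.

Define \emph{stops} $1=\lambda_1>\lambda_2>\cdots$ as follows. If $\lambda_i>0$, let $\lambda_{i+1}$ be the largest grid point where $f<f(\lambda_i)-\eta$, or $0$ if there is none. Binary search finds the next stop and its response in $O(\log(1/\eta))$ rounds. Let $Q^i$ be the cell of the response at $\lambda_i$. Since $g-g_0$ varies by at most $\eta$ on a cell, the positive stops have distinct cells.

Take indices $a<b$. By \eqref{eq:riemann}, $\phi(g_{\lambda_a})-\phi(g_{\lambda_b})$ is within $2\eta$ of the grid sum $\sum_{\lambda_b<\lambda\le\lambda_a}\eta f(\lambda)$. On $(\lambda_{i+1},\lambda_i]$ the function $f$ is within $\eta$ of $f(\lambda_i)$. Thus
\[
\Big|\phi(g_{\lambda_a})-\phi(g_{\lambda_b})-\sum_{i=a}^{b-1}(\lambda_i-\lambda_{i+1})f(\lambda_i)\Big|\le3\eta.
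\]
The cost of a response equals its observed payment minus $\phi$. By \eqref{eq:cell}, we can therefore compute $l(Q^a)-l(Q^b)$ to within $4\eta$ for any two stops visited.

\paragraph{When to halt.}
Halting at the first priced cell would let errors accumulate, and always continuing to $\lambda=0$ would take too many rounds. We use an intermediate rule. The label of a stop is the label of its cell. After each stop, let $\ell$ be the least label among the stops visited. Halt if at least a third of them have label at least $\ell+2$.

On halting, give each cell in this group the label $\ell+1$. Its new estimate is that of a visited cell of label $\ell$ plus the measured difference. This preserves \eqref{eq:label}. The group is nonempty, so $\ell+2\le D+1$. Hence it contains the first stop, whose cell becomes priced. We call the whole operation a \emph{trace}.

A trace halts no later than its first stop of label 0, which exists because $\lambda=0$ has label 0. Suppose otherwise. For $0\le\ell\le D$, let $n_\ell$ be the index of the first stop with label at most $\ell$. Then $n_D\ge2$. For $\ell<D$, the first $n_{\ell+1}-1$ stops have labels at least $\ell+2$. Since the trace did not halt at stop $n_\ell$, we have $n_\ell>3(n_{\ell+1}-1)$, that is,
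\[
n_\ell-1\ge3(n_{\ell+1}-1).
\]
It follows that $n_0-1\ge3^D>1/\eta$. This is impossible on a grid of $1/\eta+1$ points.

The relabeled stops are positive, so their cells are distinct. A trace with $n$ stops therefore lowers the sum of all labels by at least $n/3$. All traces together make at most $3N(D+1)$ stops and use $O(N\log^2(1/\eta))$ rounds.

\paragraph{Finding the cells that matter.}
Let $\cP$ be the current set of priced cells, and define
\[
\phi_\cP(g)=\max_{Q\in\cP}\{g(c_Q)-l(Q)\},\qquad\hat\phi(g)=\max_{Q\in\cP}\{g(c_Q)-\hat l(Q)\}.
\]
These differ by at most $\zeta=4D\eta$. We always have $\phi_\cP\le\phi+\eta/2$. If the response to $g$ lies in a priced cell, then also $\phi(g)\le\phi_\cP(g)+\eta/2$.

Process all cells one at a time. For a cell $Q$, post a contract $g^\dagger$ that maximizes $g(c_Q)-\hat\phi(g)$ over $\cG$ to within $\eta$. If the response lies in an unpriced cell, run a trace from $g^\dagger$ and repeat with the same $Q$. Otherwise move on. Each posting either prices a new cell or finishes a cell, so there are at most $2N$ of them.

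At the moment $Q$ is finished, every $c\in Q$ and $g\in\cG$ satisfy
\begin{align*}
l(c)&\ge g^\dagger(c)-\phi(g^\dagger)\ge g^\dagger(c_Q)-\phi_\cP(g^\dagger)-\eta\\
&\ge g(c_Q)-\phi_\cP(g)-2\zeta-2\eta\ge g(c)-\phi_\cP(g)-2\zeta-3\eta.
\end{align*}
The resulting bound on $l(c)$ stays true as $\cP$ grows. Once all cells are finished, it gives $\phi\le\phi_\cP+2\zeta+3\eta$ on $\cG$. Hence $|\hat\phi-\phi|\le3\zeta+3\eta=O(\eta\log(1/\eta))$. \qed

\subsection{Upper bound}

The first step of Algorithm~\ref{alg:lip} takes $\tO(\alpha^{-2m})$ rounds, each with regret at most $2K$. For the second step, put $e_k=v_k^{\tilde r,\pi}-g_k$, so that $p_k=g_k+\alpha e_k$. By \eqref{eq:mono} and Lemma~\ref{lem:surplus},
\[
\sum_ke_k(c_k(g_k))-\tO(\alpha)\le I(\mathbf g,\pi,\tilde r)\le\sum_ke_k(c_k(p_k))+\tO(\alpha).
\]
On $E$ the choice $\tilde r=r$ is available, so the left inequality shows that the selected index is at least $u^\star-\tO(\alpha)$. The right inequality then gives
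\[
u_t\ge(1-\alpha)\sum_ke_k(c_k(p_k))-\omega_t\ge u^\star-\tO(\alpha)-\omega_t.
\]
By Lemma~\ref{lem:conf}, the regret is $\tO(\alpha^{-2m}+\alpha T+T^{(m+1)/(m+2)})$. Since $m+2\le2m+1$, this is $\tO(T^{2m/(2m+1)})$.

\subsection{Lower bound}

Let $\epsilon=T^{-1/(2m+1)}$ and $s=\epsilon^2$. The content space consists of a point $o$ and three groups $\{a_n\}$, $\{a'_n\}$ and $\{b_n\}$, with $n\in[N]$. These four parts are a constant distance apart, and points within a group are at least $s$ apart. This fits in $\bB^m$ with $N=\Theta(s^{-m})=\Theta(\epsilon T)$. Every rating equals 1, and the platform knows this.

For $i,j\in[N]$, define margins $e_{ij}$ and baseline costs by
\[
\begin{array}{c|c|c}
c&e_{ij}(c)&l(c)\\\hline
o&1&0\\
a_n&1/2+16s\,\mathbf 1\{n\ne i\}&1/8+\epsilon-2s\\
a'_n&1/2+\epsilon+16s\,\mathbf 1\{n\ne i\}&1/8\\
b_n&1/2+\epsilon+16s\,\mathbf 1\{n\ne j\}&1/8+5s
\end{array}
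\]
Let $\cG=\{1-\lambda e_{ij}:\lambda\in[0,1],\ i,j\in[N]\}$. These contracts are $O(1)$-Lipschitz and satisfy Assumption~\ref{as:share}. Under the contract $(i,j,\lambda)$, the creator minimizes $\lambda e_{ij}+l$ and the platform earns $\lambda e_{ij}(c)$.

Alternative $(i^*,j^*)$ raises the costs of $a_{i^*}$ and $a'_{i^*}$ by $4s$ and lowers the cost of $b_{j^*}$ by $4s$. All instances break ties by the same order. For small $\epsilon$, the table gives the following facts.
\begin{enumerate}
\item If $\lambda\le1/4$, the response is $o$ in every instance.
\item If $\lambda>1/4$, then $16\lambda s>4s$, so the response is one of $o,a_i,a'_i,b_j$. The point $a'_i$ is strictly better than $b_j$ except in alternative $(i,j)$.
\item If $\lambda\ge1/3$, then $a'_i$ is strictly better than $o$ in every instance.
\item The comparison between $a_i$ and $a'_i$ is the same in every instance, and $a'_i$ is weakly better exactly when $\lambda\le1-2\epsilon$.
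\end{enumerate}
Hence $(i,j,\lambda)$ can distinguish alternative $(i^*,j^*)$ from the baseline only if $(i,j)=(i^*,j^*)$, or if $\lambda<1/3$ and $i=i^*$.

The baseline utility is at most $1/3$ when $\lambda<1/3$. Otherwise it is at most $\max\{1/2,(1-2\epsilon)(1/2+\epsilon)\}=1/2$. In the alternative, consider the contract $(i^*,j^*,1)$. The creator's objective at $b_{j^*}$, $a_{i^*}$ and $a'_{i^*}$ exceeds $5/8+\epsilon$ by $s$, $2s$ and $4s$, respectively. The response is therefore $b_{j^*}$, and the utility is $1/2+\epsilon$.

Fix the randomness of an algorithm. Run it on the baseline until round $T$, or until it has posted $\lfloor N/4\rfloor$ contracts with $\lambda<1/3$, whichever comes first. For uniformly random $(i^*,j^*)$, this run contains a distinguishing contract with probability at most $1/4+T/N^2$. That is at most $1/2$ for large $T$, since $T/N^2=O(\epsilon^{2m-1})$.

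If the run contains no such contract, it is the same on the alternative. There it loses at least $\epsilon$ in every round, and at least $1/6$ in every round with $\lambda<1/3$. Some alternative thus has regret at least
\[
\tfrac12\min\{\epsilon T,\lfloor N/4\rfloor/6\}=\Omega(T^{2m/(2m+1)}).\qquad\square
\]

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Ratings are noiseless in both parts.

\paragraph{Part (a).}
Take $d=2$, $K=S=1$, $M=2$ and $w_1=w_2=(1,1)/\sqrt2$. In the baseline the origin costs 0 and all other content costs 2, so the utility is always 0. For a unit vector $z\in\bB^2$, alternative $z$ lowers the cost of $z$ to $1-\delta$. This changes the response only when $\theta^\top z\ge1-\delta$. At $\theta=z$ the utility is $\sqrt2(z_1+z_2)-1\ge\sqrt2-1$. Choose $2T$ distinct vectors $z$, and take $\delta$ small enough that these caps are disjoint. The search argument of Appendix~\ref{app:smooth} gives regret $\Omega(T)$.

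\paragraph{Part (b).}
Take $d=1$, $K=2$, $M=S=1$ and $r_1(c)=c$. The revenue functions are $0$ and $c$, so Assumption~\ref{as:share} holds. Split $[1/4,1/2)$ into $2^{T+1}$ equal windows and choose one, $[a,a+\delta)$, uniformly at random. Let the two costs be $ac$ and $(a+\delta)c$, with ties broken toward $c=1$.

The best utility under $\theta$ is $0$ below the window, $1-\theta$ inside it, and $1-2\theta$ above it. Every contract outside the window thus loses at least $1/4$. Until the window is hit, each round reveals only whether $\theta$ lies below or above it. Over all such histories, a deterministic algorithm posts fewer than $2^T$ distinct values of $\theta$. It therefore misses the window in every round with probability at least $1/2$, and its expected regret is at least $T/8$. Averaging extends this to randomized algorithms. \qed

\end{document}
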